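# Thermodynamic Limits to Extrapolation: Inferring Stationary Currents from Many Short Trajectories

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sample mean of a generalized current over $n$ trajectories of length $t$ is in general biased, however large $n$ is, unless the trajectories start in the steady state. We ask whether this limits inference itself, and find that the answer depends on the dissipation. We consider diffusions with spectral gap at least $\lambda$ and initial density bounded in $L^2$. If the local entropy production rate is everywhere at most $S$, an explicit reweighting in time gives nonasymptotic confidence intervals that shrink to zero at every fixed $t>0$. For large $n$, the best error achievable by *any* estimator, in the worst case over all dimensions, is $\exp[-c(\sqrt{S+\lambda}-\sqrt S)\sqrt{t\log n}]$ with $3/4\le c\le3$. If the local entropy production rate is only known to have $L^k$ norms at most $S_k$, reweighting can make the bias uniformly small if and only if $\sum_k(kS_k)^{-1/2}$ diverges.

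---

Stationary means of generalized currents, $\overline J_t\equiv t^{-1}\int_0^tU(X_s)\circ dX_s$, are the basic input of thermodynamic inference. They must often be inferred from many trajectories that are each shorter than the relaxation time, for instance because fluorophores bleach or simulations run in parallel. Such trajectories remember how they were prepared.

Bebon and Godec [1], building on [2], recently obtained nonasymptotic confidence intervals for the sample mean of $\overline J_t$ over $n$ trajectories. For nonstationary initial conditions their radius tends to a positive floor as $n\to\infty$, and they conclude that more trajectories cannot make up for insufficient length. Discarding a burn-in period [3] lowers the floor but does not remove it. Regeneration and coupling methods [4,5] need runs of unbounded random length. Observable operator models do correct the bias at fixed length [6], but assume that the propagator has finite rank.

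This leaves a question that, to our knowledge, has not been asked. Does the floor belong to the sample mean or to the data, and does the answer depend on how far the system is from equilibrium?

Here we show that the floor can be removed, at a price set by the dissipation. For diffusions with spectral gap at least $\lambda$, local entropy production rate at most $S$, and initial density bounded in $L^2$, the smallest error $\varepsilon_n$ that can be guaranteed in all dimensions obeys

$$
e^{-3\gamma\sqrt{t\log n}}\le\varepsilon_n\le e^{-\frac34\gamma\sqrt{t\log n}},\qquad \gamma\equiv\sqrt{S+\lambda}-\sqrt S, \tag{1}
$$

for every $t>0$ and all sufficiently large $n$. The lower bound covers all estimators that use the complete trajectories. For unbounded dissipation, we determine exactly which moment bounds allow a reweighting in time to remove the floor [Eq. (8)].

The upper bound adapts Chebyshev acceleration, which is known for nonsymmetric linear systems [7] and Gibbs samplers [8]. Trading polynomial degree against $\log n$ is familiar from support-size estimation [9]. What is new is the role of dissipation, the matching lower bound, and the threshold.

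*Setup.—* Let $dX_t=b(X_t)dt+\sigma dW_t$, with smooth Lipschitz drift and constant $D=\sigma\sigma^\top/2>0$. The state space is $\mathbb R^d$, or a finite product of circles and smooth bounded domains with reflecting boundaries. We write $d\mu=p_{\rm s}dx$ for the invariant measure, $\mathcal L$ for the generator, $P_s=e^{s\mathcal L}$, and $\|\cdot\|_p$ for the norm of $L^p(\mu)$. The local mean velocity and local entropy production rate are

$$v_{\rm s}=b-D\nabla\log p_{\rm s},\qquad \Sigma_{\rm loc}=v_{\rm s}\cdot D^{-1}v_{\rm s}.$$

As in [1], $\lambda_{\rm gap}=\inf_f\mathcal E(f)/\mathrm{Var}_\mu(f)$, where $\mathcal E(f)=\langle\nabla f\cdot D\nabla f\rangle_\mu$.

A *model* consists of such a dynamics, an initial law $d\nu=\rho_0\,d\mu$, and a smooth observable $U$. Throughout, models satisfy

$$
\lambda_{\rm gap}\ge\lambda,\qquad N_\nu\equiv\|\rho_0\|_2\le N,\qquad U\cdot DU\le1, \tag{2}
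$$

with known $\lambda>0$ and $N>1$. The last condition is a normalization. The target is $J_{\rm s}\equiv\mathbb E^\mu[\overline J_t]=\langle v_{\rm s}\cdot U\rangle_\mu$, and the data are $n$ independent trajectories of length $t$ started from $\nu$. A step function $w$ defines the *weighted mean*

$$
\widehat J^{\,w}_{n,t}\equiv\frac1n\sum_{i=1}^n\int_0^tw(s)\,U(X^{(i)}_s)\circ dX^{(i)}_s . \tag{3}
$$

The sample mean, with or without burn-in, is a special case. We allow $w$ to change sign.

*Extrapolated confidence intervals.—* Assume $\|\Sigma_{\rm loc}\|_\infty\le S$ for some $S>0$. Cut $[0,t]$ into $m+1$ blocks of length $\delta=t/(m+1)$. Set $w=c_k/\delta$ on block $k=0,\dots,m$, where

$$
\sum_{k=0}^mc_k\zeta^k\equiv\frac{T_m(\kappa\zeta)}{T_m(\kappa)},\qquad\kappa\equiv\sqrt{1+\delta(S+\lambda)}, \tag{4}
$$

and $T_m$ is the Chebyshev polynomial of the first kind.

**Theorem 1.** *For all $t>0$, $m,n\ge1$ and $\alpha\in(0,1)$, every model with $\|\Sigma_{\rm loc}\|_\infty\le S$ satisfies $\mathbb P^\nu(|\widehat J^{\,w}_{n,t}-J_{\rm s}|\le r)\ge1-\alpha$, where*

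$$
r=\mathcal B\left[5\sqrt{N^2-1}\;e^{-\gamma m\sqrt\delta/\kappa}+9(1+\sqrt2)^m\sqrt{\frac{\log(2/\alpha)}{n}}\right] \tag{5}
$$

*and $\mathcal B\equiv\sqrt S+\sqrt{8\log(2N)/\delta}$.*

The first term is the bias. It decays roughly as $e^{-\gamma\sqrt{mt}}$, so finer time resolution substitutes for longer observation. The second term is the noise amplified by the alternating weights, which limits $m$ to order $\log n$.

*Thermodynamic cost of short trajectories.—* Let $\varepsilon_n$ be the infimum of all $r$ for which some estimator lies within $r$ of $J_{\rm s}$, with probability at least $2/3$, in every model of every dimension with $\|\Sigma_{\rm loc}\|_\infty\le S$. The estimator may be any function of the $n$ complete trajectories. It may use the state space, $D$, $U$, $\lambda$, $S$ and $N$.

**Theorem 2.** *For fixed $\lambda,S,t>0$ and $N>1$, Eq. (1) holds for all sufficiently large $n$.*

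Since $\lambda/\gamma^2$ lies between $1+S/\lambda$ and $4(1+S/\lambda)$, the smallest sample size that guarantees accuracy $\varepsilon$ obeys

$$
\log n_{\min}\asymp\Bigl(1+\frac S\lambda\Bigr)\frac{\log^2(1/\varepsilon)}{\lambda t}\qquad(\varepsilon\to0), \tag{6}
$$

with universal constants. For stationary initial conditions, the radius of [1] depends on $n$ and $t$ through $nt$. For nonstationary ones, the relevant combination is $t\log n/(1+S/\lambda)$.

*Threshold for unbounded dissipation.—* Unbounded $\Sigma_{\rm loc}$ is common on $\mathbb R^d$. Given $0<S_1\le S_2\le\dots$, consider all models with

$$
\|\Sigma_{\rm loc}\|_k\le S_k\qquad(k=1,2,\dots). \tag{7}
$$

Define the floor $\mathfrak b(t)\equiv\inf_w\sup_{\rm models}|\mathbb E^\nu[\widehat J^{\,w}_{n,t}]-J_{\rm s}|$, which does not depend on $n$.

**Theorem 3.** *For every $t>0$,*

$$
\mathfrak b(t)=0\quad\Longleftrightarrow\quad\sum_{k\ge1}\frac1{\sqrt{kS_k}}=\infty . \tag{8}
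$$

*If the series diverges, any prescribed accuracy and confidence are attained, uniformly over the class, by some $w$ and some finite $n$.*

A bound on the mean dissipation, or on finitely many moments, therefore never suffices for weighted means. For $S_k\propto k\log^c(k+1)$ with $c\ge0$, the floor vanishes exactly when $c\le2$. The driven Ornstein-Uhlenbeck process of [1] lies just on the favorable side. Its $\Sigma_{\rm loc}$ is exponentially distributed with mean $\Sigma$, so one may take $S_k=k\Sigma$.

*Conclusion.—* When the local dissipation is bounded or has sufficiently light tails, many short trajectories do compensate for nonstationary initial conditions. The required sample size is superpolynomial in the accuracy, and for bounded dissipation its logarithm grows linearly with $S$. Three restrictions remain. The constants in Eq. (1) differ by a factor of four. The lower bound uses dimensions that grow with $n$, so better rates in fixed dimension are not excluded. The impossibility half of Theorem 3 is proved for weighted means only.

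## End Matter

*Appendix A: Proof sketch.—* Bounded dissipation confines the numerical range of $-\mathcal L$, on functions of zero mean, to a truncated parabola. The weights (4) suppress every relaxation rate in this region, which gives Theorem 1.

For Theorem 2 we build a conveyor with one source and two distant detectors of opposite sign. The stationary current depends on which detector comes first. Hardly any trajectory travels along the conveyor from the source to a detector in time $t$, so the recorded current does not reveal the order. Placing the conveyor among many equilibrium coordinates prevents the full trajectories from revealing it.

For Theorem 3, the moments of $\Sigma_{\rm loc}$ bound the time derivatives of the transient mean current, and Eq. (8) is the resulting condition for quasi-analyticity. When it fails, rare fast rotations produce transients that no weight cancels. Full proofs are in the Supplemental Material.

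*Appendix B: Results used.—* Besides textbook stochastic calculus, we use the following.

(i) For a matrix $A$ and an entire function $F$, $\|F(A)\|\le(1+\sqrt2)\sup|F|$, with the supremum taken over the numerical range of $A$ [10].

(ii) Every compact Riemannian manifold has a smooth isometric embedding in a Euclidean space [11].

(iii) Let $a_k>0$ be nondecreasing with $\sum1/a_k=\infty$. If $|F^{(k)}|\le C^{k+1}a_k^k$ locally on an interval and $F$ vanishes on a subinterval, then $F\equiv0$ (Denjoy-Carleman [12]).

(iv) The time reversal of the stationary process is the diffusion with $v_{\rm s}\to-v_{\rm s}$, and its semigroup is the $L^2(\mu)$ adjoint $P_s^\dagger$. Subtracting the Itô forms of the current in the two time directions gives, as in [13],

$$
\int_0^\delta U(X_s)\circ dX_s=\int_0^\delta(v_{\rm s}\cdot U)(X_s)\,ds+\tfrac12(M_\delta-\widehat M_\delta). \tag{B1}
$$

Here $M$ and $\widehat M$ are forward and backward martingales under $\mathbb P^\mu$, with quadratic variation at most $2\delta$ by Eq. (2). Moreover, $|v_{\rm s}\cdot U|\le\sqrt{\Sigma_{\rm loc}}$.

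## Supplemental Material

### S1. Model systems

Both impossibility results use the constructions of this section. We may choose the unit of time freely. Changing it, and rescaling $U$ accordingly, multiplies all errors by a fixed constant. It affects neither $\gamma\sqrt t$ nor the convergence in Eq. (8).

#### A. Readout models

Given a diffusion $Y$ on a compact state space and a smooth function $f$, let

$$d\theta=f(Y_s)\,ds+\sqrt2\,dW_s$$

on $\mathbb R/2\pi\mathbb Z$, with independent noise and an independent uniform start. The invariant measure of $(Y,\theta)$ is uniform in $\theta$, and its local mean velocity is $(v_{\rm s},f)$. Adding $\theta$ thus replaces $\lambda_{\rm gap}$ by $\min\{\lambda_{\rm gap},1\}$, adds $f^2$ to $\Sigma_{\rm loc}$, and preserves $N_\nu$. For $U=\hat e_\theta$ we have $U\cdot DU=1$ and $J_{\rm s}=\langle f\rangle_\mu$. We write

$$C_j(s_1,\dots,s_j)\equiv\mathbb E^\nu\prod_{i=1}^jf(Y_{s_i}).$$

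#### B. Island and sea

We take $Y=(\xi,\phi)$ on a two-torus, with $\xi\in\mathbb R/2\pi\mathbb Z$. Call $\xi\in(0,\pi)$ the *island* and $\xi\in(\pi,2\pi)$ the *sea*. Fix a smooth $\chi(\xi)\ge0$ that is positive exactly on the sea, where it rises to a plateau of length $2$ and then falls. The diffusivity of $\xi$ is $1$, and that of $\phi$ is

$$D_\eta(\xi)=1+\chi(\xi)/\eta .$$

As $\eta\to0$, a visit to the sea randomizes $\phi$. We also fix a smooth nonzero $f_1(\xi)\in[0,1]$ supported in the island.

#### C. Reduction to constant diffusivity

Such a $Y$ is a diffusion for the Riemannian metric $d\xi^2+d\phi^2/D_\eta$, which replaces $D^{-1}$ in $\mathcal E$ and $\Sigma_{\rm loc}$. The following lemma returns it to our setup.

**Lemma.** *Let $Y$ be a smooth diffusion on a closed connected Riemannian manifold. For small $\varrho>0$ there is a reflected Euclidean diffusion with $D=I$, together with an initial law and a readout function, such that:*

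- *$N_\nu$, $\langle f\rangle_\mu$ and $\|f\|_\infty$ are unchanged;*
- *$\lambda_{\rm gap}$ and all $\|\Sigma_{\rm loc}\|_k$, $1\le k\le\infty$, change by factors $1+O(\varrho)$, uniformly in $k$;*
- *each $C_j$ converges pointwise to that of $Y$ as $\varrho\to0$.*

*Proof.* Embed the manifold by (ii) and take the tube of points $y+z$, with $z$ normal at $y$ and $|z|\le\varrho$. Give it the measure $\mu_\varrho$ under which $y\sim\mu$ and $z$ is uniform in the normal ball. Extend $f$ and $\rho_0$ as functions of $y$.

Let $\tilde v$ be the horizontal lift of $v_{\rm s}$ by the normal connection. Its flow moves the balls isometrically and covers a flow that preserves $\mu$. Hence it preserves $\mu_\varrho$ and is tangent to the boundary. Any metric on the tube now defines a reflected diffusion with invariant measure $\mu_\varrho$ and local mean velocity $\tilde v$.

First take the metric $|dy|^2+|\nabla^\perp z|^2$, with Dirichlet form $\mathcal E_0$. Averaging over the balls commutes with horizontal derivatives. Functions of $y$ therefore decouple from functions with zero ball averages. The former evolve as under $Y$, and the latter satisfy $\mathcal E_0(u)\ge c\varrho^{-2}\|u\|_2^2$. For small $\varrho$, all quantities in the lemma are thus exactly those of $Y$.

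The Euclidean metric is $|(I-A_z)dy|^2+|\nabla^\perp z|^2$, where the shape operator $A_z$ is $O(\varrho)$. So its form $\mathcal E_1$ and its $|\tilde v|^2$ differ from the previous ones by factors $1+O(\varrho)$.

Finally, let $u_s$ and $u_s+e_s$ be the evolutions of the same function under the two semigroups. Since $\tilde v\cdot\nabla$ is antisymmetric,

$$\tfrac12\partial_s\|e_s\|_2^2=-\mathcal E_1(e_s)-(\mathcal E_1-\mathcal E_0)(u_s,e_s)\le C\varrho^2\mathcal E_0(u_s).$$

As $\int_0^\infty\mathcal E_0(u_s)ds\le\|u_0\|_2^2/2$, the semigroups differ by $O(\varrho)$ in operator norm. For ordered times, $C_j=\langle\rho_0,P_{s_1}fP_{s_2-s_1}f\cdots\rangle_\mu$, which therefore converges. ∎

### S2. Proof of the confidence radius

Let $B_k$ be the current averaged over block $k$, and let $\Pi$ be the polynomial (4). Each trajectory contributes $Z=\sum_kc_kB_k$.

#### A. Bias

Put $g(x)=\mathbb E^x[B_0]$. Then $\langle g\rangle_\mu=J_{\rm s}$, and Eq. (B1) gives $\|g\|_2\le\sqrt S+\sqrt{2/\delta}\le\mathcal B$. By the Markov property and $\Pi(1)=1$,

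$$
\mathbb E^\nu[Z]-J_{\rm s}=\langle\rho_0-1,\ \Pi(P_\delta)(g-J_{\rm s})\rangle_\mu . \tag{S1}
$$

The operator $-\mathcal L$ is associated with the closed sectorial form $\mathcal E(u)-\langle v_{\rm s}\cdot\nabla u,u\rangle_\mu$. For complex $u$ with zero mean and unit norm, the real part is $x=\mathcal E(u)\ge\lambda$. The imaginary part $y$ satisfies $y^2\le Sx$ by the Cauchy-Schwarz inequality.

For such $x$ and $y$, put $\omega=\kappa e^{-\delta(x+iy)}$. Then

$$
\frac{(\mathrm{Re}\,\omega)^2}{1+\delta S}+\frac{(\mathrm{Im}\,\omega)^2}{\delta S}
=\frac{\kappa^2e^{-2\delta x}}{1+\delta S}\Bigl[1+\frac{\sin^2(\delta y)}{\delta S}\Bigr]
\le(1+\delta\lambda)(1+\delta x)e^{-2\delta x}\le1 .
$$

So $\omega$ lies in the ellipse with semi-axes $\cosh a_0$ and $\sinh a_0$, where $\sinh a_0=\sqrt{\delta S}$. In that ellipse $|T_m|\le\cosh(ma_0)$.

Write $\kappa=\cosh a_1$, so that $\sinh a_1=\sqrt{\delta(S+\lambda)}$. The mean value theorem gives $a_1-a_0\ge\gamma\sqrt\delta/\kappa$. Hence

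$$|\Pi(e^{-\delta(x+iy)})|\le\frac{\cosh(ma_0)}{\cosh(ma_1)}\le2e^{-\gamma m\sqrt\delta/\kappa}.$$

Apply (i) to the restrictions of the form to increasing finite-dimensional spaces of zero-mean functions, with union dense in the form norm. Their semigroups converge strongly to $P_\delta$ (Galerkin approximation). Thus $\Pi(P_\delta)$ has norm at most $5e^{-\gamma m\sqrt\delta/\kappa}$ on zero-mean functions. Since $\|\rho_0-1\|_2^2\le N^2-1$, Eq. (S1) gives the first term of Eq. (5).

#### B. Fluctuations

Equation (B1) and convexity of the exponential give $\mathbb P^\mu(|B_k|>\sqrt S+a)\le2e^{-\delta a^2/4}$. Since $\mathbb P^\nu\le N\sqrt{\mathbb P^\mu}$ for every event,

$$\mathbb P^\nu(|B_k|>\mathcal B+a)\le e^{-\delta a^2/8}.$$

In the norm $\|Z\|_{\psi_2}=\inf\{K:\mathbb E^\nu e^{Z^2/K^2}\le2\}$, this yields $\|B_k\|_{\psi_2}\le\mathcal B/\sqrt{\log2}+4/\sqrt\delta\le3\mathcal B$.

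The nonzero coefficients of $T_m$ alternate in sign. With $x_j$ its positive roots,

$$
\sum_k|c_k|=\frac{|T_m(i\kappa)|}{T_m(\kappa)}=\prod_j\frac{\kappa^2+x_j^2}{\kappa^2-x_j^2}\le|T_m(i)|\le(1+\sqrt2)^m .
$$

Therefore $\|Z\|_{\psi_2}\le K\equiv3\mathcal B(1+\sqrt2)^m$, and $\mathbb E^\nu Z^{2j}\le j!K^{2j}$. Symmetrization gives

$$\mathbb E^\nu e^{u(Z-\mathbb E^\nu Z)}\le\sum_{j\ge0}\frac{(2uK)^{2j}j!}{(2j)!}\le e^{2u^2K^2}.$$

By Chernoff's bound, the mean of $n$ copies lies within $K\sqrt{8\log(2/\alpha)/n}$ of $\mathbb E^\nu Z$ with probability at least $1-\alpha$. This proves Theorem 1.

The upper bound in Eq. (1) follows by taking $m=\lfloor0.565\log n\rfloor$, because $\sqrt{0.565}>3/4$ and $0.565\log(1+\sqrt2)<1/2$.

### S3. Proof of the lower bound for all estimators

Choose units with $\lambda=0.99$. Put $V=\sqrt{0.99\,S}$, and let $\beta>0$ solve $\beta^2+V\beta=1$. Then $\beta=2/(\sqrt{V^2+4}+V)\le2\gamma/0.99^{3/2}$. With $\ell=\sqrt{2.1\,t\log n}$, we obtain

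$$
\beta\ell\le2.95\,\gamma\sqrt{t\log n}. \tag{S2}
$$

Below, $n$ is large, and constants are independent of $n$ and $\eta$.

#### A. The conveyor

Let $\phi\in[-1,3\ell+2]$, with the endpoints identified. Choose a smooth periodic $\psi$ of zero mean that equals $e^{-\beta\phi}$ on $[0,3\ell+2]$ and is bounded in $C^5$ uniformly in $\ell$. Then $\psi-\psi''+V\psi'$ has zero mean and is supported in $[-1,0]$. It therefore equals $R'$ for some $R$ supported in $[-1,0]$, which we call the *source*.

Let $h$ be the smooth zero-mean solution of

$$-\partial_\xi^2h-D_\eta\partial_\phi^2h+V\partial_\phi h=R'(\phi)\sin\xi .$$

We claim that

$$
|h|+|\partial_\xi h|+\sqrt{D_\eta}\,|\partial_\phi h|\le C\ell,\qquad h\xrightarrow{\eta\to0}\psi(\phi)\sin\xi\ \text{ on the island}. \tag{S3}
$$

Expand $R'=\sum_{k\ne0}r_ke^{ik\phi}$, where $k\in\frac{2\pi}{3\ell+3}\mathbb Z$ and $|r_k|\le C\ell^{-1}(1+|k|)^{-3}$. Then $h=\sum_kr_ku_k(\xi)e^{ik\phi}$, with

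$$-u_k''+(k^2D_\eta+iVk)u_k=\sin\xi .$$

Multiply by $\bar u_k/(|u_k|^2+\epsilon)^{1/2}$, integrate, take real parts, and let $\epsilon\to0$. The derivative term is nonnegative, so $k^2\int D_\eta|u_k|\le4$. The equation then gives $\sup|u_k'|\le\int|u_k''|\le8+4V/|k|$.

By the shape of $\chi$, each $\xi$ is an endpoint of an interval of length $D_\eta(\xi)^{-1/2}$ on which $D_\eta\ge D_\eta(\xi)$. Averaging over this interval gives

$$\sqrt{D_\eta(\xi)}\,|u_k(\xi)|\le4/k^2+\sup|u_k'|.$$

The left side of the inequality in (S3) is thus at most $C\sum_k|r_k|(|k|+k^{-2})\le C\ell$.

These bounds also show that $u_k\to0$ in the sea, and hence at $\xi=0,\pi$. On the island, therefore, $u_k\to\sin\xi/(1+k^2+iVk)$. Dominated convergence in $k$ completes the proof of (S3).

Now put $p=1+h/\ell^2$. Let $Y$ start from the uniform law and have generator

$$
\partial_\xi^2+D_\eta(\xi)\partial_\phi^2+\Bigl[V-\frac{R(\phi)\sin\xi}{\ell^2p}\Bigr]\partial_\phi .
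$$

The equation for $h$ says that $p$ is the invariant density relative to the uniform law. By (S3), $N_\nu=1+O(1/\ell)$ and $\sqrt{\Sigma_{\rm loc}}\le V+O(1/\ell)$.

For each $k\neq0$, the lowest eigenvalue of $-\partial_\xi^2+k^2D_\eta$ increases to the Dirichlet value $1+k^2$ as $\eta\to0$. It also increases with $|k|$. For small $\eta$ the gap is therefore $1$ for the uniform measure, and at least $1-O(1/\ell)$ for $p$.

Fix a smooth nonzero $G$, with values in $[0,1]$ and support in $[0,1]$. The readout consists of two *detectors*,

$$f=\ell^{-1}f_1(\xi)\,[G(\phi-\ell)-G(\phi-2\ell-1)].$$

The source and the detectors are at mutual distance $\ell$. For small $\eta$, the readout models with $f$ and $-f$ satisfy the constraints on $\lambda_{\rm gap}$, $\Sigma_{\rm loc}$ and $N_\nu$ strictly. By (S3), their stationary currents are $\pm J_*$, with

$$
J_*\ge c\,\ell^{-4}e^{-\beta\ell}. \tag{S4}
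$$

#### B. Odd correlations nearly vanish

Let $\Delta$ be the probability that $\sqrt2W$ has oscillation at least $\ell-(V+1)t$ on $[0,t]$. Gaussian concentration gives $\Delta\le e^{-(1-o(1))\ell^2/4t}\le n^{-0.52}$. We claim that

$$
\limsup_{\eta\to0}|C_j(s_1,\dots,s_j)|\le\Delta\qquad\text{for odd }j\text{ and }s_i\in(0,t]. \tag{S5}
$$

Condition on $\xi$, which is an autonomous Brownian motion. Only paths with all $\xi_{s_i}$ on the island contribute. Group the times $s_i$ according to the island sojourn that contains them.

Suppose such a sojourn starts at time $\tau>0$. Reversing time shows that, almost surely, $\int_{\tau-\epsilon}^\tau\chi(\xi_s)ds>0$ for every $\epsilon>0$. Without the source drift, $\phi_\tau$ given the past up to $\tau-\epsilon$ would be a wrapped Gaussian whose variance diverges as $\eta\to0$. By Girsanov's theorem, the bounded source drift changes this law by $O(\sqrt\epsilon)$ in total variation.

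Thus $\phi_\tau$ becomes uniform and independent of the earlier groups. For $\tau=0$ it is uniform by construction. Up to $o(1)$, the conditional expectation therefore factorizes over the groups, each started from a uniform $\phi$. Every factor has modulus at most $1$.

Some group has an odd number of times. During its sojourn $D_\eta=1$. Compare $\phi$ with the process $\phi^0$ that has the same start and noise but no source drift. Outside an event of probability at most $\Delta$, which depends only on the noise, both paths have range less than $\ell$. If either path then meets a detector, it avoids the source and the other detector, and the two paths coincide. The $\phi$-dependent part of the product over the group thus equals

$$\prod_iG(\phi^0_{s_i}-\ell)-\prod_iG(\phi^0_{s_i}-2\ell-1).$$

Its average over the uniform start is zero, which proves (S5).

#### C. The current records are indistinguishable

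Let $Z_\pm$ be the densities of the path of $\theta$ in the two models, relative to $f=0$. They are the averages over $Y$ of $\exp(\pm\frac12\int f\,d\theta-\frac14\int f^2ds)$. With $Y'$ an independent copy of $Y$, and $\mathbb E_0$ the reference expectation,

$$
\mathbb E_0(Z_+-Z_-)^2=4\,\mathbb E\sinh\Bigl(\frac12\int_0^tf(Y_s)f(Y_s')\,ds\Bigr)=4\sum_{j\ {\rm odd}}\frac1{2^jj!}\int_{[0,t]^j}C_j^2 .
$$

Take $\eta$ small, and then apply the Lemma with $\varrho$ small. By (S5) and dominated convergence, we obtain two admissible models with $D=I$ that satisfy (S4) and $\mathbb E_0(Z_+-Z_-)^2\le C\Delta^2$.

Since $|f|\le1$, Jensen's inequality bounds every negative moment of $Z_+$. Hölder's inequality then bounds the squared Hellinger distance:

$$
\mathbb E_0\bigl(\sqrt{Z_+}-\sqrt{Z_-}\bigr)^2\le\mathbb E_0\bigl[|Z_+-Z_-|^{1.95}Z_+^{-0.95}\bigr]\le C\Delta^{1.95}=o(1/n).
$$

The laws of $n$ independent paths of $\theta$ are therefore at total variation distance $o(1)$.

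#### D. The complete trajectories do not help

We use the mixture argument familiar from sparse signal detection [14]. Take $K$ independent components $Y^1,\dots,Y^K$, each in a copy of the tube. In the model $(j,\pm)$, the component $Y^j$ is the process above and drives $\theta$ through $\pm f$. The others are stationary equilibrium diffusions with the same invariant measure. This leaves $\lambda_{\rm gap}$, $\|\Sigma_{\rm loc}\|_\infty$, $N_\nu$ and $J_{\rm s}=\pm J_*$ unchanged.

As a reference, let all components be stationary equilibrium diffusions and let $\theta$ be undriven. By Girsanov's theorem, the likelihood ratio of all $n$ trajectories has the form $\mathcal R_\pm(\mathbf Y^j,\boldsymbol\theta)$, with a functional that does not depend on $j$. Given $\boldsymbol\theta$, these variables are independent and identically distributed over $j$, with mean $\prod_iZ_\pm(\theta^{(i)})$. By the law of large numbers, their average converges to this product in $L^1$ as $K\to\infty$.

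For large $K$, the uniform mixtures over $j$ of the $+$ and $-$ models are thus at total variation distance less than $1/3$. An estimator with radius below $J_*$ would be positive with probability at least $2/3$ under the first mixture and at most $1/3$ under the second. This is impossible, so $\varepsilon_n\ge J_*$. Equations (S2) and (S4) complete the proof of Theorem 2.

### S4. Proof of the threshold

#### A. Dissipation bounds time derivatives

Let $2\le q<p\le4$ with $1/q-1/p=1/(4k)$. We first show that, with a universal constant $C$,

$$
\|\mathcal LP_sf\|_q\le C\Bigl(\frac1s+\sqrt{\frac{S_{2k}}s}\Bigr)\|f\|_p . \tag{S6}
$$

Let $f$ and $g$ be smooth with compact support in the interior. Put $f_u=P_{s-u}f$, $g_u=P^\dagger_ug$, and $\Gamma(f)=\nabla f\cdot D\nabla f$.

Under $\mathbb P^\mu$, $f_u(X_u)$ is a forward martingale ending at $f(X_s)$, and $g_u(X_u)$ is a backward martingale ending at $g(X_0)$. Their quadratic variations are $2I_f^2$ and $2I_g^2$, where

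$$I_f^2=\int_0^s\Gamma(f_u)(X_u)\,du,\qquad I_g^2=\int_0^s\Gamma(g_u)(X_u)\,du.$$

Let primes denote conjugate exponents. The Burkholder-Davis-Gundy and Doob inequalities give, in $L^p(\mathbb P^\mu)$ norms,

$$\|I_f\|_p\le C\|f\|_p,\qquad\|I_g\|_{p'}\le C\|g\|_{q'},\qquad\bigl\|\sup\nolimits_u|g_u(X_u)|\bigr\|_{q'}\le C\|g\|_{q'}.$$

The constants are universal because all exponents lie in $[4/3,4]$.

For every $u$ we have $\langle g,\mathcal LP_sf\rangle_\mu=\langle g_u,\mathcal Lf_u\rangle_\mu$. Integrate over $u$, and integrate by parts in space. On $\mathbb R^d$ a cutoff justifies this, since $g_u$ and $\mathcal Lf_u$ are bounded, while $v_{\rm s}$ and the gradients are square integrable. We obtain

$$
s\,|\langle g,\mathcal LP_sf\rangle_\mu|\le\mathbb E^\mu\Bigl[I_fI_g+I_f\,\sup_u|g_u(X_u)|\Bigl(\int_0^s\Sigma_{\rm loc}(X_u)\,du\Bigr)^{1/2}\Bigr].
$$

The last factor has $L^{4k}$ norm at most $\sqrt{sS_{2k}}$. Hölder's inequality and duality give (S6). Since $\mathcal L$ is closed, (S6) extends to all $f\in L^p$.

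Writing $\mathcal L^kP_s=(\mathcal LP_{s/k})^k$, we pass from $L^4$ to $L^2$ in $k$ steps:

$$
\|\mathcal L^kP_sf\|_2\le C^k\Bigl(\frac ks+\sqrt{\frac{kS_{2k}}s}\Bigr)^k\|f\|_4 . \tag{S7}
$$

#### B. Divergent series

Put $g(x)=\mathbb E^x[\overline J_{t/2}]$. By Eq. (B1), $\|g\|_4$ is bounded uniformly over the class. The mean current averaged over $[s,s+t/2]$ is $F(s)=\langle\rho_0,P_sg\rangle_\mu$, and $F(\infty)=J_{\rm s}$. With $C$ depending only on the class and on $t$, the spectral gap and (S7) give

$$
|F(\infty)|\le C,\qquad|F(s)-F(\infty)|\le Ce^{-\lambda s},\qquad|F^{(k)}(s)|\le C^{k+1}\Bigl(\frac ks+\sqrt{\frac{kS_{2k}}s}\Bigr)^k .
$$

Let $\mathcal K$ be the set of all smooth functions on $(0,\infty)$ that obey these bounds. It is convex, symmetric, and compact for local smooth convergence, and $F\mapsto F(\infty)$ is continuous on it.

By Cauchy condensation, divergence in Eq. (8) implies $\sum_k(k+\sqrt{kS_{2k}})^{-1}=\infty$. By (iii), the only member of $\mathcal K$ that vanishes on $(0,t/2]$ is zero.

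Fix $\varepsilon>0$. By compactness, there are $s_1,\dots,s_m\in(0,t/2]$ such that $F(s_1)=\dots=F(s_m)=0$ forces $|F(\infty)|<\varepsilon$ on $\mathcal K$. As in optimal recovery [15], separate the point $(\varepsilon,0,\dots,0)$ from the compact convex symmetric set

$$\{(F(\infty),F(s_1),\dots,F(s_m)):F\in\mathcal K\}.$$

This gives coefficients $c_i$ with $|F(\infty)-\sum_ic_iF(s_i)|\le\varepsilon$ on $\mathcal K$. The weight $w=(2/t)\sum_ic_i\mathbb 1_{[s_i,s_i+t/2]}$ thus has bias at most $\varepsilon$, and $\mathfrak b(t)=0$.

Equation (B1) bounds the fourth moment of each weighted current under $\mathbb P^\mu$, and hence its second moment under $\mathbb P^\nu$. The variance of $\widehat J^{\,w}_{n,t}$ is therefore uniformly $O(1/n)$. Chebyshev's inequality gives the last statement of Theorem 3.

#### C. Convergent series

Choose units with $\lambda<1/(4\pi^2)$. Put $\omega_i=\sqrt{iS_i/2}$, so that $\sum_i1/\omega_i<\infty$, and define

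$$a=a(\omega)=1+\sum_{i\ge1}\log_+(e|\omega|/\omega_i).$$

For all real $\omega$ and all $i$,

$$
(\omega^2/a)\,e^{-2a/i}\le S_i/2 . \tag{S8}
$$

Indeed, monotonicity of $\omega_i$ gives $i\log(e|\omega|/\omega_i)\le a-1$, which implies (S8) for $i\le a$. At $i_0=\lfloor a\rfloor$ the same inequality gives $|\omega|<\omega_{i_0}$. Hence $\omega^2/a\le S_{i_0}/2$, which covers $i>a$.

*Rare fast rotations.* Fix $\omega$, and set $k=\sqrt a$ and $V=\omega/k$. Let $\phi$ have period $2\pi/k$. Let $p(\xi)=c_0+c_1\chi(\xi)$ be the probability density that gives the island mass $e^{-2a}/2$. Take the generator

$$p^{-1}\partial_\xi(p\,\partial_\xi)+D_\eta(\xi)\partial_\phi^2+V\partial_\phi .$$

Its invariant measure has density $p$ in $\xi$ and is uniform in $\phi$. Since $p$ is nondecreasing along both arcs toward a maximizer $\xi_*$, the Cauchy-Schwarz inequality gives $\int p\,[u-u(\xi_*)]^2\le4\pi^2\int p\,u'^2$. Together with $k\ge1$ and $D_\eta\ge1$, this shows $\lambda_{\rm gap}\ge1/(4\pi^2)$.

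Here $\Sigma_{\rm loc}=V^2/D_\eta$. For small $\eta$ we have $\int p/D_\eta\le e^{-2a}$. Then (S8) gives $\|\Sigma_{\rm loc}\|_i\le S_i/2$ for all $i$ simultaneously.

For an arbitrary phase $\vartheta$, take

$$\rho_0=1+c\,(\sin\xi)_+\cos(k\phi+\vartheta),\qquad f=c\,f_1(\xi)\cos k\phi,$$

where $c=\min\{1,N-1,\sqrt{S_1}/2\}$. After applying the Lemma, the readout model satisfies Eqs. (2) and (7), and $J_{\rm s}=0$.

On the torus, conditioning on $\xi$ gives

$$
C_1(s)=\frac{c^2}2\cos(\omega s-\vartheta)\;\mathbb E^\mu\Bigl[(\sin\xi_0)_+\,f_1(\xi_s)\,e^{-k^2\int_0^sD_\eta(\xi_u)du}\Bigr].
$$

As $\eta\to0$, paths that enter the sea are killed. Since $\sin\xi$ is a Dirichlet eigenfunction of the island,

$$C_1(s)\to c'e^{-2a}e^{-(1+a)s}\cos(\omega s-\vartheta),$$

with $c'>0$ independent of $\omega$.

Suppose that $w$ has bias at most $\varepsilon$ on the whole class, and put $\hat w(z)=\int_0^tw(s)e^{-zs}ds$. In a readout model, the weighted mean has expectation $\int_0^twC_1\,ds$. Letting $\varrho\to0$, then $\eta\to0$, and varying $\vartheta$ gives the first of the bounds

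$$
|\hat w(1+a(\omega)+i\omega)|\le C\varepsilon\,e^{2a(\omega)},\qquad|\hat w(0)-1|\le C\varepsilon . \tag{S9}
$$

The second follows from the constant readout $f\equiv c$. The constants depend on neither $w$ nor $\omega$.

*No weight satisfies (S9) with small $\varepsilon$.* Fix an integer $K\ge t+4$. Put $\epsilon_j=2e/\omega_j$, and choose $j_0$ with $K\sum_{j\ge j_0}\epsilon_j\le1$. Following Ingham [16], define the entire function

$$H(z)=\prod_{j\ge j_0}\Bigl(\frac{e^{\epsilon_jz}-1}{\epsilon_jz}\Bigr)^K,\qquad H(0)=1 .$$

At $z=x+i\omega$, each fraction has modulus at most $e^{\epsilon_jx_+}\min\{1,\omega_j/(e|\omega|)\}$. The terms $j<j_0$ contribute only $O(\log|\omega|)$ to $a(\omega)$, whereas $a(\omega)/\log|\omega|\to\infty$. Hence

$$|H(x+i\omega)|\le Ce^{x_+-(K-1)a(\omega)} .$$

Also $|e^{tz}\hat w(z)|\le e^{tx_+}\int_0^t|w|$. The function $\Phi(z)=e^{tz}\hat w(z)H(z)$ is therefore bounded on the domain $x<1+a(\omega)$. On its boundary, (S9) gives

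$$|\Phi|\le C\varepsilon\,e^{(t+4-K)a(\omega)}\le C\varepsilon .$$

The maximum principle for bounded analytic functions yields $|\hat w(0)|=|\Phi(0)|\le C\varepsilon$. With the second bound in (S9), we get $1\le C\varepsilon$, where $C$ is independent of $w$. Thus $\mathfrak b(t)>0$, which completes the proof of Theorem 3.
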